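# Homomorphism Autoencoders at Nonzero Loss — How Many Prediction Steps Certify a Group Structured Representation?

Claude

*Autonomous unpublished manuscript*

## Abstract

Has an agent that predicts its transitions well, but not perfectly, learned the group acting on its world? Keurti et al. (2023) proved that exact minimizers of the two-step Homomorphism Autoencoder (HAE) objective are equivariant when the actions cover the whole group. We extend this guarantee to arbitrary values of the loss and to every action distribution with a spectral gap $\kappa$ on a compact group, including finitely supported ones. In latent dimension $D$, the loss over $N\ge D$ steps bounds, linearly, the squared distance to an exactly equivariant encoder of the same dimension. No whitening, smoothness or realizability is assumed. The horizon $D$ is optimal, a spectral gap is necessary, and for fixed $D$ and small $\kappa$ the best constant has order $\max\{1,1/(N\kappa)\}^D$. In particular, the two-step objective admits no such guarantee once $D\ge3$. For actions drawn uniformly from a ball of radius $r$ in a compact connected Lie group, one step suffices, with a constant of order $r^{-2D}$. This exponent is optimal on the circle.

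## 1 Introduction

An agent can discover the structure of its environment by acting on it and predicting the outcome. When its actions form a group, a natural goal is a latent space on which they operate as matrices that compose as the actions do. The Homomorphism Autoencoder of Keurti et al. (2023) learns such a space without being told the group.

Their main result, Proposition 1, states that continuous minimizers of a two-step prediction loss plus a reconstruction loss give a non-trivial group representation and an equivariant encoder. The proof needs the loss to vanish and the actions to have full support in the group. Trained networks have positive loss, and agents usually have only a few actions, or only small ones. Keurti et al. suggest that longer sequences could handle actions near the identity, and they leave stochastic observations to future work.

Positive loss changes the problem. An encoder can store future observations in coordinates of tiny amplitude, which the transition matrices later amplify. Errors in those coordinates cost almost nothing, so a model far from every equivariant one can predict well for several steps. We determine how many steps rule this out.

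Our contributions are the following.

- We prove that the $D$-step loss controls the distance to an exactly equivariant model of the same dimension $D$, for every policy with a spectral gap. With $O(\kappa^{-1}\log(D+1))$ steps, the constant is only $O(D)$.
- We show that the horizon $D$, the gap condition, and the joint dependence on horizon and gap are optimal.
- We prove a one-step guarantee for actions near the identity, with the optimal power of their radius.
- We obtain faithfulness of the representation from a small reconstruction loss, and we allow stochastic observations.

**Related Work.** Group-structured representations were formalized by Higgins et al. (2018) and learned from interaction by Caselles-Dupré et al. (2019) and Quessard et al. (2020). Koyama et al. (2024) study exactly equivariant encoders with linear latent actions. At zero loss, one-step equivariance already implies the composition law, as noted for instance by Ivashkov et al. (2026, Appendix H).

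The closest quantitative guarantees we know require control of the encoder's conditioning. Ali et al. (2025, Theorem 1) treat finite groups, latent dimension at least $|G|$, and an error that is uniform over the group. Their bound is inversely proportional to the least singular value of an encoded orbit. Zhang et al. (2026) treat linear Gaussian dynamics with an exactly Gaussian code. Haseli and Cortés (2022) observed that a change of basis can make a linear prediction residual misleadingly small. Our counterexamples use this device, and our main result limits the harm it can do.

Kazhdan (1982) and Gowers and Hatami (2017) prove stability of approximate representations defined on the whole group. Burger et al. (2013, Lemma 2.6) round an almost invariant projection to an invariant one by averaging. Together with a spectral gap, that argument handles whitened encoders. Shulman (1996, 2013) studies vectors whose entire orbit is close to a finite-dimensional subspace, and our Proposition 3(a) is an averaging result of this kind. In our main result the span of the encoder's coordinates need not be almost invariant, and only a short piece of each orbit is tested. One step of the proof is a quantitative form of the classical controllability argument that a chain of reachable subspaces grows until it is invariant. On the circle, the power $r^{-2D}$ parallels the Turán–Nazarov inequality (Nazarov, 1993).

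## 2 Background

### 2.1 Symmetry-Based Representations

A group $G$ acts on world states $W$, which are distributed according to $\mu$ and observed through $b:W\to O$. An encoder $h:O\to\mathbb R^D$ gives the code $f=h\circ b$. Norms of functions on $W$ are $L^2(\mu)$ norms.

An **exact pair** in dimension $M$ consists of a continuous homomorphism $\pi:G\to GL_M(\mathbb R)$ and a map $f_*\in L^2(\mu;\mathbb R^M)$ such that, for every $g\in G$,
$$f_*(gw)=\pi(g)f_*(w)\quad\text{for almost every }w.$$
For $M\ge D$, let $\Delta_M(f)$ be the infimum of $\|f-f_*\|^2$ over these pairs, with $f$ padded by zeros. We write $\Delta=\Delta_D$.

### 2.2 The Spectral Gap of a Policy

A policy is a Borel probability measure $\sigma$ on $G$. With $\mu_G$ the Haar probability measure, its spectral gap is
$$\kappa(\sigma)=\inf\Big\{\tfrac12\int\|u(g\,\cdot)-u\|_{L^2(\mu_G)}^2\,d\sigma(g)\ :\ \int u\,d\mu_G=0,\ \int u^2d\mu_G=1\Big\}.\tag{1}$$
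We do not require $\sigma$ to be symmetric. The gap is positive for any policy whose support generates a finite group $G$, and for the uniform law on a ball around the identity of a compact connected Lie group. It is also positive for suitable finite sets of rotations in $SO(3)$ (Lubotzky et al., 1986).

## 3 Approach and Setup

**Assumption 1 (Stationary exploration).** $G$ is a non-trivial compact metrizable group acting continuously on a compact metric space $W$ and preserving a Borel probability measure $\mu$. The initial state $w\sim\mu$ and the actions $g_1,g_2,\ldots\sim\sigma$ are independent.

A **model** is any $f\in L^2(\mu;\mathbb R^D)$ together with any bounded measurable $\rho:G\to\mathbb R^{D\times D}$. This includes the HAE parametrization by matrix exponentials. None of our constants depends on the bound on $\rho$.

The expected $N$-step latent prediction loss of Keurti et al. and its value per step are
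$$\mathcal L^N_{pred}(\rho,f)=\sum_{j=1}^N\mathbb E\big\|f(g_j\cdots g_1w)-\rho(g_j)\cdots\rho(g_1)f(w)\big\|^2,\qquad \varepsilon^2=\frac{\mathcal L^N_{pred}}N .$$
For Euclidean observations and a decoder $d$, the reconstruction loss is
$$\mathcal L^N_{rec}=\sum_{j=0}^N\mathbb E\big\|b(g_j\cdots g_1w)-d\big(\rho(g_j)\cdots\rho(g_1)f(w)\big)\big\|^2 .$$

## 4 $D$ Prediction Steps Certify a Symmetry-Based Representation

**Theoretical results (see Appendix B).** Our main result applies to every model, whether or not it minimizes the loss.

**Proposition 1 (informal).** *If the policy has gap at least $\kappa\in(0,1]$ and $N\ge D$, there is an exact pair $(\pi,f_*)$ in dimension $D$ with*
$$\|f-f_*\|^2\le\Big(C\max\Big\{1,\frac D{N\kappa}\Big\}\Big)^D\varepsilon^2,\qquad \mathbb E\|(\rho(g_1)-\pi(g_1))f_*(w)\|^2\le2\mathcal L^1_{pred},$$
*where $C$ is an absolute constant. If $N\ge16\kappa^{-1}\log(D+1)$, the factor multiplying $\varepsilon^2$ can be taken to be $17(D+1)$.*

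The corrected model accumulates no rollout error. Indeed, $\|\pi(g)f_*-f(g\,\cdot)\|=\|f_*-f\|$ for every $g\in G$, including elements never reached in training.

The proof has two parts. We first cut the encoder's covariance operator into invariant blocks and rescale each block so that its group average is a multiple of the identity. This removes the dependence on conditioning. We then show that within a block, each prediction step forces a definite amount of mass into one more dimension. After $D$ steps, this mass cannot fit in the latent space.

**Proposition 2 (informal).** *For $\kappa\le1/(4(D+1))$, a bound $\Delta(f)\le K(D,N,\kappa)\varepsilon^2$ exists if and only if $N\ge D$. The best constant is then $\max\{1,1/(N\kappa)\}^D$, up to factors depending only on $D$. For a policy without a gap, no horizon suffices.*

The reconstruction loss does not repair a short horizon. For each $D\ge3$, the whole two-step HAE objective can tend to zero, with a fixed linear decoder, while $\Delta(f)$ stays bounded away from zero.

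## 5 Learning from Small Actions

An action drawn from a ball can imitate $D$ smaller actions. This turns Proposition 1 into a one-step guarantee in the setting proposed by Keurti et al.

**Proposition 3 (informal).** *For actions uniform on a ball of radius $r\le1$ around the identity of a compact connected Lie group,*
$$\Delta(f)\le(C_GD/r)^{2D}\,\mathcal L^1_{pred}.$$
*On the circle, the power of $r$ is optimal at every fixed horizon. For Haar-distributed actions, the best constant valid for all compact groups is $D+1$.*

Finally, Proposition 4 shows that a small reconstruction loss with a Lipschitz decoder makes $\pi$ faithful, and that the encoder bound holds under conditionally independent observation noise.

## 6 Discussion

At zero loss, one prediction step suffices. At positive loss, a guarantee for all policies with a given small gap needs exactly as many steps as there are latent coordinates. The worst-case cost of weak exploration is of order $(N\kappa)^{-D}$, so longer training rollouts reduce it quickly.

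The dependence of the optimal constant on $D$ remains open: the $D$-th roots of our upper and lower bounds differ by a factor $O(D)$. Our results concern population losses, and they do not address optimization or disentanglement.

In **conclusion**, a small HAE prediction loss certifies proximity to a group-structured representation, provided that the policy has a spectral gap and the horizon is at least the latent dimension.

## Appendix A. Background on operators

**Group averages.** Let $H=L^2(\mu;\mathbb R)$ and $U_gx=x(g\,\cdot)$. These operators are orthogonal, depend strongly continuously on $g$, and satisfy $U_{gg'}=U_{g'}U_g$. All projections below are orthogonal. Norms and inner products of operators are Hilbert–Schmidt. An operator is *invariant* if it commutes with every $U_g$. Put
$$\bar X=\int U_gXU_g^*\,d\mu_G(g),\qquad \Phi X=\int U_gXU_g^*\,d\sigma(g),\qquad\Psi=\tfrac12(\mathrm{Id}+\Phi).$$
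The map $X\mapsto\bar X$ is the orthogonal projection onto the invariant Hilbert–Schmidt operators. Both $\Phi$ and its adjoint fix these operators and preserve their orthogonal complement.

Let $0<\kappa\le\min\{1,\kappa(\sigma)\}$. Applying (1) to each coordinate of the function $a\mapsto U_aXU_a^*-\bar X$ and summing gives
$$\langle X,X-\Phi X\rangle=\tfrac12\int\|U_gXU_g^*-X\|^2d\sigma(g)\ge\kappa\|X-\bar X\|^2 .$$
If $\bar X=0$, this and $\|\Phi X\|\le\|X\|$ give $\|\Psi X\|^2\le(1-\kappa/2)\|X\|^2$. Hence, for all $X$,
$$\|\Psi^iX-\bar X\|\le e^{-i\kappa/4}\|X-\bar X\|.\tag{2}$$

**Time averages.** For a positive trace-class operator $T$, define
$$\mathcal S T=T+\frac1N\sum_{j=1}^N\Phi^jT .$$
Let $\Theta$ be the average of $\ell$ distinct powers of $\Psi$. It is a polynomial in $\Phi$ whose coefficients are nonnegative and sum to one. Each coefficient is at most $2/\ell$, because $\sum_{i\ge j}\binom ij2^{-i}=2$. Convolution with a probability vector does not increase the largest coefficient, so the same bound holds for $\Theta^k$, $k\ge1$. Therefore
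$$\Theta^kT\preceq\frac{2N}{\ell}\,\mathcal ST\quad\text{whenever $\Theta^k$ has degree at most $N$ in $\Phi$.}\tag{3}$$

**Spectral tails.** For positive trace-class $X$, let $\tau_k(X)$ be the sum of its eigenvalues after the $k$ largest. By the Ky Fan and Eckart–Young theorems,
$$\tau_k(X)=\min_{P}\operatorname{tr}((I-P)X),\qquad \tau_k(YY^*)=\min_{\operatorname{rank}Z\le k}\|Y-Z\|^2,$$
where $P$ ranges over projections of rank at most $k$. In particular, $\tau_k$ is monotone and positively homogeneous. Moreover,
$$\sum_iB_i^*B_i\preceq I\quad\Longrightarrow\quad\sum_i\tau_k(B_iXB_i^*)\le\tau_k(X).\tag{4}$$
To see this, take $P$ optimal for $X$. Since $B_iPX^{1/2}$ has rank at most $k$, we have $\tau_k(B_iXB_i^*)\le\|B_i(I-P)X^{1/2}\|^2$. Summing over $i$ proves (4).

**Flat operators.** A positive operator $T$ is *flat of dimension $n$* if it is supported on an $n$-dimensional invariant subspace $E$ and $\bar T=I_E/n$. Such an operator has trace one, but its rank may be much smaller than $n$. Averages of conjugations by the $U_g$ preserve flatness.

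## Appendix B. Theoretical foundations

### B.1 Proofs

We begin with the main result. The three lemmas it uses are proved after it.

**Proposition 1.** *Under Assumption 1, let $0<\kappa\le\min\{1,\kappa(\sigma)\}$ and let $(\rho,f)$ be a model in dimension $D\ge1$. Suppose that one of the following holds:*

*(a) $N\ge D$ and $K=9D\,\big(1600\max\{1,D/(N\kappa)\}\big)^D$;*

*(b) $N\ge16\kappa^{-1}\log(D+1)$ and $K=17(D+1)$.*

*Then there is an exact pair $(\pi,f_*)$ in dimension $D$ such that*
$$\|f-f_*\|^2\le K\varepsilon^2,\qquad\mathbb E\|(\rho(g_1)-\pi(g_1))f_*(w)\|^2\le2\mathcal L^1_{pred}(\rho,f).\tag{5}$$
*In case (b), we also have $\Delta_{2D}(f)\le32\varepsilon^2$.*

*Proof.* Define $A:\mathbb R^D\to H$ by $Az=\langle z,f(\cdot)\rangle$. Let $T_f=AA^*$ and let $P_f$ be the projection onto the range of $A$. With $R_j=\rho(g_j)\cdots\rho(g_1)$, the $j$-th term of the loss is
$$\mathbb E\|U_{g_j\cdots g_1}A-AR_j^\top\|^2\ge\mathbb E\|(I-P_f)U_{g_j\cdots g_1}A\|^2=\operatorname{tr}((I-P_f)\Phi^jT_f).\tag{6}$$
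Since $(I-P_f)T_f=0$, it follows that $\tau_D(\mathcal ST_f)\le\varepsilon^2$. In each case we now bound $\tau_D(\mathcal ST)$ from below for flat $T$ and apply Lemma 1.

*Case (a).* Set $\ell=\lfloor N/D\rfloor\ge N/(2D)$ and $\Theta=\ell^{-1}\sum_{i=1}^\ell\Psi^i$. At least half of the indices satisfy $i\ge\ell/2$. By (2), the operator norm of $\Theta$ on $\{X:\bar X=0\}$ is at most
$$1-\tfrac12(1-e^{-\ell\kappa/8})\le1-\tfrac1{18}\min\{1,\ell\kappa\}\le1-\beta,\qquad\beta=\tfrac1{36}\min\{1,N\kappa/D\}.$$
For $T$ flat of dimension greater than $D$, inequality (3) and Lemma 2 give
$$\tau_D(\mathcal ST)\ge\frac{\tau_D(\Theta^DT)}{4D}\ge\frac1{4D}\Big(\frac\beta{16e}\Big)^D.$$
Since $576e<1600$, Lemma 1 yields an invariant projection $Q$ of rank at most $D$ with
$$\|f-Qf\|^2=\operatorname{tr}((I-Q)T_f)\le8D\big(1600\max\{1,D/(N\kappa)\}\big)^D\,\tau_D(\mathcal ST_f).\tag{7}$$
Here $Q$ acts on each coordinate of $f$.

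*Case (b).* Fix $M\ge D$ and put $q=1-D/(M+1)\ge1/(D+1)$. Set $\ell=\lceil N/2\rceil$ and $\Theta=\ell^{-1}\sum_{i=N-\ell+1}^N\Psi^i$. All these indices are at least $N/2$. Let $T$ be flat of dimension greater than $M$, so that $\|T-\bar T\|\le\|T\|\le1$. For a projection $P$ of rank at most $D$, (2) gives
$$\operatorname{tr}(P\,\Theta T)\le\frac D{M+1}+\sqrt D\,e^{-N\kappa/8}\le1-q+\frac{\sqrt D}{(D+1)^2}\le1-\frac q2 .$$
By (3), $\tau_D(\mathcal ST)\ge q/8$. Lemma 1 yields an invariant projection $Q$ of rank at most $M$ with $\|f-Qf\|^2\le16\varepsilon^2/q$. The factor $16/q$ equals $16(D+1)$ for $M=D$ and is at most $32$ for $M=2D$.

Lemma 3 now gives the bound on $\Delta_{2D}$. If $\mathcal L^1_{pred}>0$, it also gives (5) in both cases, on taking $\eta=\min\{\varepsilon^2,\mathcal L^1_{pred}\}$.

If $\mathcal L^1_{pred}=0$, we use the last assertion of Lemma 3. It applies because $\operatorname{supp}\sigma$ generates a dense subgroup. Otherwise the distance to the closure of that subgroup, in an invariant metric, would be a non-constant continuous function with zero energy in (1). ∎

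**Remarks.** The result contains the guarantee of Keurti et al. In their setting, minimizers have zero loss, so continuity gives $f(gw)=\rho(g)f(w)$ for all $g\in G$ and all $w$ in the invariant support $S$ of the states. The loss therefore remains zero if we average the state distribution over $G$ and take $\sigma=\mu_G$, with any horizon. Then (5) gives $f_*=f$, and by continuity $\rho=\pi$ on $\operatorname{span}f(S)$. Zero reconstruction loss makes $f$ injective on $S$, so this representation is non-trivial whenever the action on $S$ is.

Independence and stationarity of the training data can also be relaxed. If the law of $(w,g_1,\ldots,g_N)$ dominates $\alpha\,\mu\otimes\sigma^{\otimes N}$ for some $\alpha>0$, then (5) holds with the losses under that law divided by $\alpha$.

The first lemma removes the dependence on conditioning.

**Lemma 1 (Reduction to flat operators).** *Let $M\ge D$ and $c>0$. Suppose that $\tau_D(\mathcal ST')\ge c$ for every flat $T'$ of dimension greater than $M$. Then, for every positive trace-class $T$, there is an invariant projection $Q$ of rank at most $M$ with*
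$$\operatorname{tr}((I-Q)T)\le\frac2c\,\tau_D(\mathcal ST).$$

*Proof.* The eigenspaces of $\bar T$ with positive eigenvalue are finite-dimensional and invariant. Split them into orthogonal irreducible summands, and list the summands in order of nonincreasing eigenvalue. Group consecutive summands into blocks $E_1,E_2,\ldots$, closing each block as soon as its dimension exceeds $M$. A finite list may end with one unclosed block.

For a closed block $E_i$, let $n_i$ be its dimension, $Q_i$ its projection, and $\lambda_i$ the eigenvalue of its last summand. The operators
$$B_i=\lambda_i^{1/2}(\bar T|_{E_i})^{-1/2}Q_i$$
are invariant and satisfy $B_i^*B_i\preceq Q_i$. The group average of $B_iTB_i^*$ is $\lambda_iQ_i$, so $B_iTB_i^*/(n_i\lambda_i)$ is flat of dimension $n_i>M$. Conjugation by $B_i$ commutes with $\mathcal S$. Summing over closed blocks and using (4), we get
$$c\sum_in_i\lambda_i\le\sum_i\tau_D\big(B_i(\mathcal ST)B_i^*\big)\le\tau_D(\mathcal ST).$$

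Define the *head* of a closed block to be the sum of all its summands except the last. An unclosed block is its own head. Every head has dimension at most $M$. Let $Q$ be the projection onto the head of $E_1$, or $Q=0$ if $T=0$.

The last summand of a closed block $E_i$ contributes at most $n_i\lambda_i$ to $\operatorname{tr}\bar T$. The head of $E_{i+1}$ contributes at most $M\lambda_i\le n_i\lambda_i$. These account for all summands outside the range of $Q$. Since $Q$ is invariant,
$$\operatorname{tr}((I-Q)T)=\operatorname{tr}((I-Q)\bar T)\le2\sum_in_i\lambda_i .\qquad∎$$

The second lemma shows that each step forces mass into a further dimension.

**Lemma 2 (One dimension per step).** *Let $\Theta$ be an average of conjugations by the $U_g$ whose operator norm on $\{X:\bar X=0\}$ is at most $1-\beta$, where $0<\beta\le1$. If $T$ is flat of dimension $n>D$, then $\tau_D(\Theta^DT)\ge(\beta/(16e))^D$.*

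*Proof.* We work on the $n$-dimensional invariant space supporting $T$. Put
$$q_k=1-\frac k{D+1},\qquad a_k=\prod_{i=1}^k\frac{\beta q_i}{16}.$$
We prove by induction on $k\le D$ that $\tau_k(\Theta^kT)\ge a_k$ for every positive $T$ on this space with $\bar T=I/n$. For $k=0$, both sides equal one.

Let $k\ge1$ and let $P$ be a projection of rank $k$. Write
$$X=\Theta^kT,\qquad z=\operatorname{tr}((I-P)X),\qquad v=\|P-\bar P\|^2=\operatorname{tr}(P(I-\bar P)).$$
We must show that $z\ge a_k$. Since $X$ is flat, $\operatorname{tr}(\bar PX)=\operatorname{tr}(P\bar X)=k/n$. Using $0\preceq X\preceq I$ and $0\preceq I-\bar P\preceq I$, we obtain
$$q_k\le\|(I-\bar P)^{1/2}X^{1/2}\|^2\le2\|(I-\bar P)^{1/2}PX^{1/2}\|^2+2\|(I-P)X^{1/2}\|^2\le2v+2z .$$
If $z\ge q_k/4$, then $z\ge a_k$. We may therefore assume that $v\ge q_k/4$.

Let $Y=\Theta^*P$, with eigenvalues $1\ge y_1\ge\dots\ge y_n\ge0$ summing to $k$. The adjoint $\Theta^*$ obeys the same contraction bound as $\Theta$, so
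$$\|Y\|^2\le\|\bar P\|^2+(1-\beta)^2v\le k-\beta v .$$
With $\omega=\sum_{i\le k}(1-y_i)=\sum_{i>k}y_i$, this gives
$$\beta v\le\sum_iy_i(1-y_i)\le2\omega,\qquad\text{and hence}\qquad\omega\ge\beta q_k/8 .$$

Since $\sum_{m=1}^k2^{-m}<1$, some $m\in\{1,\ldots,k\}$ satisfies $1-y_{k-m+1}\ge2^{-m}\omega$. Let $P'$ project onto the first $k-m$ eigenvectors of $Y$. Then $I-Y\succeq2^{-m}\omega(I-P')$. Applying the induction hypothesis for $k-m$ to the flat operator $\Theta^{m-1}T$, we find
$$z=\operatorname{tr}((I-Y)\Theta^{k-1}T)\ge2^{-m}\omega\,a_{k-m}\ge2^{-(m-1)}\frac{\beta q_k}{16}\,a_{k-m}\ge a_k .$$
The last inequality holds because each factor $\beta q_i/16$ is at most $1/2$. This completes the induction.

Finally, $a_D=(\beta/16)^DD!/(D+1)^D$, and
$$\frac{(D+1)^D}{D!}=\prod_{i=1}^D\Big(1+\frac1i\Big)^i\le e^D.\tag{8}$$
This proves the lemma. ∎

The third lemma turns an invariant subspace into a latent representation.

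**Lemma 3 (Lifting).** *Let $Q$ be an invariant projection of rank at most $M$, where $M\ge D$. Then $\Delta_M(f)\le\|f-Qf\|^2$. If $M=D$, then for every $\eta>0$ some exact pair in dimension $D$ satisfies*
$$\|f-f_*\|^2\le\|f-Qf\|^2+\eta,\qquad\mathbb E\|(\rho(g_1)-\pi(g_1))f_*(w)\|^2\le\mathcal L^1_{pred}(\rho,f)+\eta .$$
*If $\mathcal L^1_{pred}(\rho,f)=0$ and $\operatorname{supp}\sigma$ generates a dense subgroup, both left-hand sides can be made zero.*

*Proof.* Let $A_*$ be any linear surjection from $\mathbb R^M$ onto an invariant subspace of $H$. Put $Z=(\ker A_*)^\perp$. Define $\pi(g)^\top$ to be $(A_*|_Z)^{-1}U_gA_*$ on $Z$ and the identity on $\ker A_*$. Then $\pi$ is a continuous homomorphism and $U_gA_*=A_*\pi(g)^\top$. Hence $\pi$ and $f_*=(A_*e_i)_{i\le M}$ form an exact pair.

Surjections are dense among the linear maps from $\mathbb R^M$ to the range of $Q$. We can therefore choose $f_*$ arbitrarily close to the padded $Qf$, which proves the distance bounds.

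For $M=D$, the expectation in the statement equals $\mathcal L^1_{pred}(\rho,f_*)$. As $f_*\to Qf$, it tends to
$$\mathcal L^1_{pred}(\rho,Qf)=\mathbb E\|Q(U_{g_1}A-A\rho(g_1)^\top)\|^2\le\mathcal L^1_{pred}(\rho,f).$$

If $\mathcal L^1_{pred}(\rho,f)=0$, then $\sigma$-almost every $U_g$ preserves the range of $A$. The stabilizer of this finite-dimensional space is a closed subgroup, so it contains $\operatorname{supp}\sigma$ and equals $G$. We may then take $A_*=A$. ∎

### B.2 Optimality

All but one of our examples use the same **rescaling**. Given a model $(\rho_1,f_1)$ and $t>0$, put
$$\Lambda_t=\operatorname{diag}(1,t,\ldots,t),\qquad f_t=\Lambda_tf_1,\qquad\rho_t=\Lambda_t\rho_1\Lambda_t^{-1}.$$
Every prediction residual is multiplied by $\Lambda_t$. As $t\to0$, only its first coordinate contributes to the loss.

The first coordinate $x_1$ of $f_t$ does not depend on $t$. The coordinates of an exact encoder span an invariant subspace, so
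$$\Delta(f_t)\ge\inf\{\|(I-Q)x_1\|^2:\ Q\text{ an invariant projection of rank}\le D\}.\tag{9}$$

Let $K_*(D,N,\kappa)$ be the least $K$ such that $\Delta(f)\le K\varepsilon^2$ for all models and all settings satisfying Assumption 1 with $\kappa(\sigma)\ge\kappa$. We set $K_*=\infty$ if there is none.

**Proposition 2.**

*(a) Let $0<\kappa\le1/(4(D+1))$. Then $K_*=\infty$ for $N<D$. For $N\ge D$,*
$$\frac1{4(D+1)}\max\Big\{1,\frac1{4eN\kappa}\Big\}^D\le K_*\le9D\Big(1600\max\Big\{1,\frac D{N\kappa}\Big\}\Big)^D.$$

*(b) Suppose that $\sigma$ is supported on $m$ points and $(m+1)^N\le D<|G|$. Then on $W=G$ there are models with $\varepsilon\to0$ and $\Delta\ge1/(D+1)$. Thus the order $\log D$ of the horizon in Proposition 1(b) cannot be reduced.*

*(c) If $\kappa(\sigma)=0$, then for all $D$ and $N$ there are models on $W=G\times\{1,\ldots,D\}$ with $\varepsilon\to0$ and $\Delta\ge D$.*

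*(d) For $1\le N<D$, there is a setting with positive gap and injective $b$ in which $\mathcal L^N_{rec}=0$ and $\mathcal L^N_{pred}\to0$, while $\Delta$ stays bounded away from zero. The decoder is $d(z)=z_1$, and every $\rho(g)$ is a real matrix exponential.*

*Proof.* Parts (a) and (b) share a construction. Let $x_1,\ldots,x_D\in H$ be orthonormal, with span $V$ and projection $P$. Suppose that $x_1$ has $D+1$ orthonormal translates under $G$. An invariant projection $Q$ of rank at most $D$ takes these translates to vectors of equal norm, so $(D+1)\|Qx_1\|^2\le D$.

Rescale the model $f_1=(x_1,\ldots,x_D)$, $\rho_1(g)_{ik}=\langle U_gx_i,x_k\rangle$. By (9), $\Delta(f_t)\ge1/(D+1)$. At step $j$, the first coordinates of the target and of the prediction are, respectively,
$$U_{g_1}\cdots U_{g_j}x_1\qquad\text{and}\qquad PU_{g_1}\cdots PU_{g_j}x_1.$$
Both have norm at most one, and they agree unless a partial product takes $x_1$ out of $V$. Hence
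$$\lim_{t\to0}\varepsilon^2\le4\Pr\big[U_{g_i}\cdots U_{g_j}x_1\notin V\text{ for some }1\le i\le j\le N\big].\tag{10}$$

(a) The upper bound is Proposition 1. For the lower bound, let $n=D+1$ and let the symmetric group act on $W=\{1,\ldots,n\}$ with the uniform measure. Let $c_k$ be the cycle $(1\,2\,\cdots\,k)$, and let $\sigma_0$ be uniform on $c_1^{-1},\ldots,c_n^{-1}$. This is the top-to-random shuffle.

We first bound its gap. For $u$ as in (1), the function $\psi(g)=\|u(g\,\cdot)-u\|$ is subadditive and satisfies $\psi(g^{-1})=\psi(g)$. The Cayley graph generated by the transpositions $(1\,k)$, $2\le k\le n$, has unnormalized Laplacian gap at least one (Flatto et al., 1985). Since $(1\,k)=c_kc_{k-1}^{-1}$,
$$1\le\frac12\sum_{k=2}^n\psi((1\,k))^2\le2\sum_{k=1}^n\psi(c_k)^2 .$$
Thus $\kappa(\sigma_0)\ge1/(4n)$. Let $\sigma$ draw from $\sigma_0$ with probability $p=4n\kappa\le1$ and choose the identity otherwise. Then $\kappa(\sigma)\ge\kappa$.

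Take $x_i=\sqrt n\,\mathbf 1_{\{i\}}$. We have $U_gx_i=x_{g^{-1}(i)}$, and $g^{-1}(i)\le i+1$ for $g\in\operatorname{supp}\sigma$. The event in (10) therefore requires at least $D$ non-identity actions. Its probability is zero for $N<D$. In general, by (8), it is at most
$$\min\Big\{1,\binom NDp^D\Big\}\le\min\{1,4eN\kappa\}^D.$$
Together with $\Delta\ge1/(D+1)$, this proves (a).

(b) Let $x_1$ be the normalized indicator of an open set small enough to have $D+1$ disjoint translates. At most $(m+1)^N\le D$ translates of $x_1$, including $x_1$ itself, arise from at most $N$ actions. Choose $V$ to contain them. The probability in (10) is then zero.

(c) Give $W$ the product of Haar and uniform measure, with $G$ acting on the first factor. For $u$ as in (1), define
$$x_i(a,k)=\sqrt D\,\mathbf 1_{k=i},\qquad x_i'(a,k)=u(a)x_i(a,k).$$
These $2D$ functions are orthonormal. Take $f=(x_i+x_i')_{i\le D}$ and $\rho=I$. By subadditivity of $\psi$, the $j$-th term of the loss is at most $Dj^2\int\psi^2d\sigma$. This can be made arbitrarily small by the choice of $u$.

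An invariant projection $Q$ commutes with the projection $\int U_g\,d\mu_G$, which fixes $x_i$ and annihilates $x_i'$. Thus $Qx_i\perp Qx_i'$, and
$$\|Qf\|^2=\sum_i\big(\|Qx_i\|^2+\|Qx_i'\|^2\big)\le\operatorname{rank}Q.$$
Since $\|f\|^2=2D$, we get $\Delta\ge D$.

(d) Take $G=W=\mathbb Z/(D+1)$, let $\sigma$ be the point mass at $1$, and let $b(w)$ be the representative of $w$ in $\{0,\ldots,D\}$. The gap is $1-\cos(2\pi/(D+1))>0$. Let $J$ be the companion matrix of $(X-1)^D$, with $(Jz)_i=z_{i+1}$ for $i<D$. Rescale the model
$$f_1(w)=(b(w),\ldots,b(w+D-1)),\qquad\rho_1(1)=J,\qquad\rho_1(g)=I\ \ (g\ne1).$$
All the resulting matrices are unipotent, and hence are real exponentials.

For $j<D$, the first coordinate of $J^jf_1(w)$ is $b(w+j)$. Thus $\mathcal L^N_{rec}=0$ and $\mathcal L^N_{pred}=O(t^2)$.

No Fourier coefficient of $b$ vanishes: its mean is positive, and $\sum_{w=0}^Dw\zeta^w=(D+1)/(\zeta-1)$ whenever $\zeta^{D+1}=1\ne\zeta$. Its translates therefore span the $(D+1)$-dimensional space $H$. The infimum in (9) is over a compact set of projections, none of which fixes $b$, so it is positive. ∎

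In (d), we may also mix $\sigma$ with a sufficiently small multiple of Haar measure after fixing $t$. The actions then have full support, as Keurti et al. require. The gap stays bounded below and the total objective remains arbitrarily small.

### B.3 Actions near the identity

**Proposition 3.** *Let Assumption 1 hold.*

*(a) If $\sigma=\mu_G$, then $\Delta(f)\le(D+1)\mathcal L^1_{pred}$. For every $D$, equality occurs in an example with positive loss.*

*(b) Let $G$ be a compact connected Lie group with a bi-invariant Riemannian metric. For $0<r\le1$, let $\sigma=\sigma_r$ be the normalized Haar measure on the closed ball $B_r$ around the identity. Then (5) holds with $N=1$ and $K=(C_GD/r)^{2D}$, where $C_G$ depends only on $G$ and its metric.*

*(c) For $G=W=\mathbb R/2\pi\mathbb Z$, the policy $\sigma_r$ and any horizon $N$, a bound $\Delta\le K\varepsilon^2$ for all models requires $K\ge\frac12(e^2DNr^2)^{-D}$.*

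*Proof.* (a) By (6), $\mathcal L^1_{pred}\ge\operatorname{tr}((I-\bar P_f)T_f)$. Let $Q$ be the spectral projection of $\bar P_f$ for eigenvalues greater than $D/(D+1)$. It is invariant, and its rank is at most $D$ because $\operatorname{tr}\bar P_f\le D$. Also $I-\bar P_f\succeq(I-Q)/(D+1)$. Lemma 3 gives the bound.

For equality, let $SO(D+1)$ act on the unit sphere. Take $f(w)=\sqrt{D+1}\,(w_1,\ldots,w_D)$, and let $\rho(g)$ be the upper-left $D\times D$ block of $g$. The residual is $\sqrt{D+1}\,w_{D+1}(g_{i,D+1})_{i\le D}$, so the loss is $D/(D+1)$. The linear functions form an irreducible real representation of dimension $D+1$. They are thus orthogonal to every invariant subspace of smaller dimension, and $\Delta=\|f\|^2=D$.

(b) Below, $c$ and $C$ denote positive constants depending only on $G$ and its metric. For $r\le1$, we have $cr^{\dim G}\le\mu_G(B_r)\le Cr^{\dim G}$.

Take $u$ as in (1) and $\psi(g)=\|u(g\,\cdot)-u\|$. For $g\in B_{r/2}$, average the inequality $\psi(g)\le\psi(ga)+\psi(a)$ over $a\in B_{r/2}$. By Cauchy–Schwarz, $\psi(g)^2\le C\int\psi^2d\sigma_r$. Every element of $G$ is a product of at most $C/r$ elements of $B_{r/2}$, so
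$$2=\int\psi^2d\mu_G\le Cr^{-2}\int\psi^2d\sigma_r .$$
Hence $\kappa(\sigma_r)\ge cr^2$, and we may assume $c\le1$.

Let $\Phi'$ and $\mathcal S'$ be the operators associated with the policy $\sigma_{r/D}$ and the horizon $D$. For $1\le j\le D$, the convolution $\sigma_{r/D}^{*j}$ is supported in $B_r$ and has Haar density at most $1/\mu_G(B_{r/D})$. It is therefore at most $CD^{\dim G}\sigma_r$, which gives $\Phi'^jT_f\preceq CD^{\dim G}\Phi T_f$. By (6),
$$\tau_D(\mathcal S'T_f)\le\operatorname{tr}((I-P_f)\mathcal S'T_f)\le CD^{\dim G}\mathcal L^1_{pred}.$$
Apply (7) to $\mathcal S'$, with horizon $D$ and gap $cr^2/D^2$. We obtain an invariant projection $Q$ of rank at most $D$ with
$$\|f-Qf\|^2\le8CD^{1+\dim G}\Big(\frac{1600D^2}{cr^2}\Big)^D\mathcal L^1_{pred}.$$
Lemma 3 gives the claim for a sufficiently large $C_G$.

(c) Let $x(w)=\sqrt2\sum_{m=1}^D\cos(mw)$. Let $J_0$ be the nilpotent shift, with $(J_0z)_i=z_{i+1}$ for $i<D$ and $(J_0z)_D=0$. Rescale the model
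$$f_1=(x,x',\ldots,x^{(D-1)}),\qquad\rho_1(\theta)=\exp(\theta J_0),\quad\theta\in(-\pi,\pi].$$
An invariant subspace of dimension at most $D$ contains at most $D/2$ of the planes $\operatorname{span}(\cos mw,\sin mw)$, $m\ge1$, and is orthogonal to the others. By (9), $\Delta\ge D/2$.

Put $s_j=\theta_1+\dots+\theta_j\in\mathbb R$, where the $\theta_i\in[-r,r]$ are the actions. The first predicted coordinate at step $j$ is the Taylor polynomial $\sum_{k<D}s_j^kx^{(k)}/k!$. Its squared $L^2$ error is at most
$$\frac{s_j^{2D}\|x^{(D)}\|^2}{(D!)^2}\le\frac{s_j^{2D}D^{2D+1}}{(D!)^2}\le De^{2D}s_j^{2D}.$$
The odd moments of $\theta_i$ vanish, and its even moments are at most those of a centered Gaussian of variance $r^2$. Hence
$$\mathbb Es_j^{2D}\le(2D-1)!!\,(jr^2)^D\le(DNr^2)^D.$$
It follows that $\lim_{t\to0}\varepsilon^2\le D(e^2DNr^2)^D$, which proves (c). ∎

### B.4 Faithfulness and stochastic observations

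**Proposition 4.** *Consider the setting of Proposition 1.*

*(a) Suppose that $G$ is a Lie group acting faithfully on $\operatorname{supp}\mu$, and that $b$ is a continuous injection into a Euclidean space. There is $\eta_0>0$, depending only on the action, $\mu$ and $b$, with the following property. If $d$ is $L$-Lipschitz and*
$$(\mathcal L^0_{rec})^{1/2}+L\sqrt K\,\varepsilon<\eta_0,$$
*then the representation $\pi$ in (5) is faithful.*

*(b) Put $w_j=g_j\cdots g_1w$. Suppose that, conditionally on all states and actions, the observations $o_j$ are independent with laws $p(\cdot\mid w_j)$, for a fixed kernel $p$. Assume $\mathbb E\|h(o_0)\|^2<\infty$, and let*
$$\tilde\varepsilon^2=\frac1N\sum_{j=1}^N\mathbb E\|h(o_j)-\rho(g_j)\cdots\rho(g_1)h(o_0)\|^2.$$
*Then some exact pair in dimension $D$ satisfies $\mathbb E\|h(o_0)-f_*(w)\|^2\le K\tilde\varepsilon^2$.*

*Proof.* (a) A Lie group has an open identity neighborhood $\Omega$ that contains no non-trivial subgroup. The continuous function $g\mapsto\|b(g\,\cdot)-b\|$ is positive on the compact set $G\setminus\Omega$. Let $2\eta_0$ be its minimum there.

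The hypothesis and (5) give $\|b-d\circ f_*\|<\eta_0$. If $g\in\ker\pi$, then $d\circ f_*$ is invariant under $g$, so $\|b(g\,\cdot)-b\|<2\eta_0$. Thus $\ker\pi\subset\Omega$, and the kernel is trivial.

(b) Put $f(w)=\mathbb E[h(o_0)\mid w]$ and $\xi_j=h(o_j)-f(w_j)$. Since $w_j\sim\mu$, the quantity $v=\mathbb E\|\xi_j\|^2$ does not depend on $j$. The $j$-th residual is
$$\big(f(w_j)-R_jf(w)\big)+\xi_j-R_j\xi_0 .$$
The noise terms are conditionally centered and independent, so the three terms are orthogonal in $L^2$. Hence $\tilde\varepsilon^2\ge\varepsilon^2+v$, where $\varepsilon^2$ is the per-step loss of $(\rho,f)$. Applying Proposition 1 to $(\rho,f)$ and using $K\ge1$, we conclude that
$$\mathbb E\|h(o_0)-f_*(w)\|^2=v+\|f-f_*\|^2\le v+K\varepsilon^2\le K\tilde\varepsilon^2.\qquad∎$$
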